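# On the Exact Overfitting of Least Squares in Overparameterized Two-Layer Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We fit a two-layer network with unrestricted weights to $n$ noisy observations of a narrower network, and ask how much of the noise its $m$ redundant units absorb. This amount, twice the log-likelihood ratio, has been known to diverge for over twenty years. We determine its order for one redundant sigmoid unit and its leading constant for any number of them. For inputs distributed on a polytope in $\mathbb R^d$, it is asymptotic to $2d\log\log n$ when $m=1$ and to $2d\lfloor m/2\rfloor\log n$ when $m\ge2$. For $m=1$ we treat every convex input domain, and the order depends on its shape. For ReLU networks with at least two true and two redundant units, the answer on a polytope is $\frac23md\log n$. As an application, we find the critical penalty for consistent selection of the width.

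## 1 Introduction

In a regular model, each superfluous parameter lowers the residual sum of squares by about one noise variance. Likelihood ratio tests and information criteria are calibrated on this fact. It fails for a neural network that is wider than its target: the weights of a redundant unit are unidentified, so the unit can search the input space for patterns in the noise. How much does it find?

We answer this question to first order for two-layer networks. The answer is not given by the number of parameters. It is given by the number of groups of units that can jointly isolate a hyperplane, and by the freedom each group has to move.

**Formal setup.** The input $X$ has law $\mu$, with a density bounded above and away from zero on a convex body $K\subset\mathbb R^d$. We observe $n$ independent copies of $(X,Y)$, where $Y=f_*(X)+\xi$ and $\xi\sim\mathcal N(0,1)$ is independent of $X$. Let
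$$\mathcal F_k=\Big\{a_0+\sum_{j=1}^k a_j\varphi(\ell_j):\ a_j\in\mathbb R,\ \ell_j:\mathbb R^d\to\mathbb R\text{ affine}\Big\}.$$
Here $\varphi$ is the sigmoid $1/(1+e^{-u})$, which gives the same class as $\tanh$, or the ReLU $u_+$. The target $f_*$ has $k_*\ge0$ units $a_j^*\varphi(\ell_j^*)$ with $a_j^*\neq0$, subject to the following conditions.

- For the sigmoid, the $\ell^*_j$ are nonconstant and distinct up to sign. Every minimal representation has this property.
- For the ReLU, the hyperplanes $\{\ell_j^*=0\}$ are distinct and meet the interior of $K$.

We fit $k=k_*+m$ units and study
$$\Lambda_n=\mathrm{RSS}(f_*)-\inf_{f\in\mathcal F_k}\mathrm{RSS}(f),\qquad \mathrm{RSS}(f)=\sum_{i=1}^n(Y_i-f(X_i))^2 .$$
The infimum need not be attained, so $\hat f$ denotes any network whose RSS is within $1$ of it.

**Related work.** For analytic models with compact parameter sets, $\Lambda_n$ is bounded in probability [Wat09]. Without compactness, Hagiwara et al. [HHT+01] proved a lower bound of order $\log n$ for a pure-noise target. Fukumizu [Fuk03] showed for sigmoidal networks that $\Lambda_n$ diverges when $m\ge1$ and is at least of order $\log n$ when $m\ge2$. Upper bounds based on the VC dimension, with unspecified constants, appear in [Fuk03] and, under restrictions on the weights, in [HF08]. To our knowledge, the order for $m=1$ and the constant for $m\ge2$ have remained open.

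The case $m=1$ is the network counterpart of Hartigan's problem for Gaussian mixtures [Har85], whose $\log\log n$ answer is due to [BC93, LS04]. For a single step function on the line, that order goes back to [DE56]. Shen, Han and Han [SHH22] located the transition from $\log\log n$ to $\log n$, up to constants, for univariate free-knot splines, which include ReLU networks with $d=1$.

Our upper bounds first reduce the problem to a supremum over nearly optimal hidden layers. El Hanchi, Maddison and Erdogdu [EME24] use such a localization for general unions of linear classes; their asymptotic result requires a Donsker condition that fails here. We also use the spike construction of [HHT+01, Fuk03], the identification of sigmoid units by their poles [Fef94], and the cap coverings of [BL88, Bár89].

**Challenges.** A VC bound charges a multiple of $\log n$ to every parameter, whereas most parameters turn out to cost nothing at that scale. Proving this requires control of normalized networks whose weights are arbitrarily large and whose units almost cancel. The control must hold at every scale and up to the boundary of $K$.

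**Organization.** Section 2 collects standard tools. Section 3 states the main results, Section 4 applies them to width selection, and Section 5 discusses limitations. The proofs are in the appendices.

## 2 Background

Write $L=\log n$, $\|g\|^2=\sum_ig(X_i)^2$, $\langle\xi,g\rangle=\sum_i\xi_ig(X_i)$ and $\|g\|_\infty=\sup_K|g|$. Volumes are taken within $K$ and normalized so that $\operatorname{vol}K=1$. Constants $c,C>0$ depend neither on $n$ nor on the fitted weights, and may change between occurrences. "With high probability" means with probability tending to one.

Let $\mathcal V$ consist of the linear combinations of a fixed, sufficiently large number of sigmoid units and functions $\ell'\mathbf 1\{\ell>0\}$, with $\ell,\ell'$ affine. This family is definable in the real exponential field, so its subgraphs and level sets form VC classes [Wil96, Las92]. We use two consequences.

The first is the relative VC inequality [Vap98]. With high probability, for every level set $G$ and every $\varepsilon\in(0,1)$, the number of inputs in $G$ differs from $n\mu(G)$ by at most $\varepsilon n\mu(G)+CL/\varepsilon$. We work on this event throughout. For $g\in\mathcal V$ it gives
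$$\operatorname{vol}\{|g|\ge t\}\ge v\ge L^2/n\quad\Longrightarrow\quad\|g\|^2\ge cnvt^2,\tag{1}$$
and, by integration over the levels,
$$\Big|\|g\|^2-n\!\int g^2d\mu\Big|\le\varepsilon n\!\int g^2d\mu+CL\|g\|_\infty^2/\varepsilon.\tag{2}$$

For the second, say that $E\in\mathbb R^n$ is an *envelope* of $g$ if $|g(X_i)|\le E_i$ for all $i$. Fix the inputs. Suppose that each $g\in\mathcal U\subset\mathcal V$ has $\|g\|\le r\le2$ and admits one of $N$ given envelopes, all of Euclidean norm at most $M$. Then
$$\sup_{g\in\mathcal U}\langle\xi,g\rangle\le r\sqrt{2\log N}+C\sqrt{\log(2+M)}+O_P(1).\tag{3}$$
Indeed, the functions sharing an envelope have $\varepsilon$-covering number at most $(C(1+M)/\varepsilon)^C$ [VW96, Theorem 2.6.7]. Dudley's bound, Gaussian concentration and a union bound give (3).

The envelope $(1,\dots,1)$ shows that, with high probability,
$$\langle\xi,g\rangle\le C\sqrt L\,\|g\|\quad\text{for all }g\in\mathcal V.\tag{4}$$
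For $g=f-f_*$ we have $\mathrm{RSS}(f_*)-\mathrm{RSS}(f)=2\langle\xi,g\rangle-\|g\|^2$. By (4), this can be positive only on
$$\mathcal G_n=\{f-f_*:\ f\in\mathcal F_k,\ 0<\|f-f_*\|^2\le CL\},$$
a class that depends only on the inputs. Hence
$$\Lambda_n\le S_n^2,\qquad S_n=\sup_{g\in\mathcal G_n}\langle\xi,g/\|g\|\rangle .$$
Moreover, when $\Lambda_n>1$,
$$\big(S_n-\|\hat f-f_*\|\big)^2\le S_n^2-\Lambda_n+1.\tag{5}$$
Thus matching bounds on $\Lambda_n$ and $S_n^2$ also determine the in-sample error of $\hat f$.

## 3 Main Results

### 3.1 Several redundant units

Define
$$\kappa=\begin{cases}d\lfloor m/2\rfloor&\text{for the sigmoid,}\\[2pt] \dfrac d3\max\{3i+2j:\ i,j\in\mathbb Z_{\ge0},\ 3i+2j\le m,\ j\le k_*\}&\text{for the ReLU.}\end{cases}$$
For the ReLU, $\kappa=md/3$ whenever $m\ge2$ and $k_*\ge2$.

**Theorem 1.** *Let $K$ be a polytope and $m\ge0$. Then*
$$\sqrt{\Lambda_n}=\sqrt{2\kappa\log n}+O_P\big(\sqrt{\log\log n}\big).$$
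*If $\kappa>0$, then also $\|\hat f-f_*\|^2=(2\kappa+o_P(1))\log n$.*

Two sigmoid units, or three ReLUs, can form a thin ridge through $d$ inputs whose noise is about $\sqrt{2\log n}$. For the sigmoid, the theorem says that no arrangement does better to first order. In particular, the last unit of an odd surplus contributes nothing at this scale.

For the ReLU there is a second mechanism. Two redundant units can borrow a true unit to form a ridge, but this ridge must stay within about $n^{-1/3}$ of the true hyperplane. It therefore selects among $n^{2/3}$ inputs and gains two thirds as much. The gain per redundant unit is the same in both mechanisms.

### 3.2 One redundant unit

A *cap* is the intersection of $K$ with a halfspace. Let $\operatorname{depth}(x)$ be the least volume of a cap containing $x$, and set
$$R_n=\int_K\min\{n,\,1/\operatorname{depth}(x)\}\,d\operatorname{vol}(x).$$

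**Theorem 2.** *For the sigmoid, $m=1$ and any convex body $K$, both $\Lambda_n$ and $\|\hat f-f_*\|^2$ equal $(2+o_P(1))\log R_n$. If $K$ is a polytope, then*
$$\Lambda_n=(2d+o_P(1))\log\log n,\qquad\int(\hat f-f_*)^2d\mu=(2d+o_P(1))\frac{\log\log n}{n}.$$

The set $\{\operatorname{depth}\le v\}$ has volume of order $v\log^{d-1}(1/v)$ for a polytope and $v^{2/(d+1)}$ for a ball [BL88]. Hence $R_n\asymp\log^dn$ for a polytope, while for a ball with $d\ge2$,
$$\Lambda_n=\Big(2\,\frac{d-1}{d+1}+o_P(1)\Big)\log n.$$
So Hartigan's order $\log\log n$ holds on an interval or a cube, and fails on a disc.

## 4 Case study: Selecting the width

Fix $\bar k\ge k_*+3$ and $\lambda\ge0$. Let $\hat k$ minimize $\inf_{\mathcal F_k}\mathrm{RSS}+\lambda k\log n$ over $0\le k\le\bar k$. Put $\lambda_c=d$ for the sigmoid and $\lambda_c=2d/3$ for the ReLU.

**Corollary 1.** *Let $K$ be a polytope. With high probability, $\hat k=k_*$ if $\lambda>\lambda_c$, and $\hat k>k_*$ if $\lambda<\lambda_c$.*

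BIC corresponds to $\lambda=d+2$, so it is consistent without any constraint on the weights. The same proof shows that every penalty of order $o(\log n)$, including AIC and Hannan–Quinn, selects too many units with high probability.

## 5 Conclusion

Redundant units overfit in two ways: groups of them isolate hyperplanes, and single units isolate caps of the input domain. Counting these configurations gives the exact first-order behavior of the likelihood ratio.

Our results have several limitations. The width and dimension are fixed, the noise is Gaussian, and we do not address computation. Theorem 1 is restricted to polytopes, and for the ReLU with $\kappa=0$ it gives only $O_P(\log\log n)$. We determine the out-of-sample error only in the polytope case of Theorem 2, since the thin ridges behind Theorem 1 can have negligible mass under $\mu$.

## References

[Bár89] I. Bárány. Intrinsic volumes and f-vectors of random polytopes. *Math. Ann.*, 1989.

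[BC93] P. Bickel, H. Chernoff. Asymptotic distribution of the likelihood ratio statistic in a prototypical non regular problem. *Statistics and Probability: A Raghu Raj Bahadur Festschrift*, 1993.

[BE00] P. Borwein, T. Erdélyi. Pointwise Remez- and Nikolskii-type inequalities for exponential sums. *Math. Ann.*, 2000.

[BL88] I. Bárány, D. Larman. Convex bodies, economic cap coverings, random polytopes. *Mathematika*, 1988.

[DE56] D. Darling, P. Erdős. A limit theorem for the maximum of normalized sums of independent random variables. *Duke Math. J.*, 1956.

[EME24] A. El Hanchi, C. Maddison, M. Erdogdu. On the efficiency of ERM in feature learning. *NeurIPS*, 2024.

[Fef94] C. Fefferman. Reconstructing a neural net from its output. *Rev. Mat. Iberoamericana*, 1994.

[Fuk03] K. Fukumizu. Likelihood ratio of unidentifiable models and multilayer neural networks. *Ann. Statist.*, 2003.

[Har85] J. Hartigan. A failure of likelihood asymptotics for normal mixtures. *Proc. Berkeley Conf. in Honor of Neyman and Kiefer*, 1985.

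[HF08] K. Hagiwara, K. Fukumizu. Relation between weight size and degree of over-fitting in neural network regression. *Neural Networks*, 2008.

[HHT+01] K. Hagiwara, T. Hayasaka, N. Toda, S. Usui, K. Kuno. Upper bound of the expected training error of neural network regression for a Gaussian noise sequence. *Neural Networks*, 2001.

[Las92] M. Laskowski. Vapnik–Chervonenkis classes of definable sets. *J. London Math. Soc.*, 1992.

[LS04] X. Liu, Y. Shao. Asymptotics for the likelihood ratio test in a two-component normal mixture model. *J. Statist. Plann. Inference*, 2004.

[Sch70] E. Schmidt. Zur Kompaktheit bei Exponentialsummen. *J. Approx. Theory*, 1970.

[SHH22] Y. Shen, Q. Han, F. Han. On a phase transition in general order spline regression. *IEEE Trans. Inform. Theory*, 2022.

[Vap98] V. Vapnik. *Statistical Learning Theory*. Wiley, 1998.

[VW96] A. van der Vaart, J. Wellner. *Weak Convergence and Empirical Processes*. Springer, 1996.

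[Wat09] S. Watanabe. *Algebraic Geometry and Statistical Learning Theory*. Cambridge University Press, 2009.

[Wil96] A. Wilkie. Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. *J. Amer. Math. Soc.*, 1996.

## A Main Lemmas

All networks below have a bounded number of units. By Brunn's theorem, a nonconstant affine function of a uniform point of a convex body has density at most $d$ divided by its oscillation. This gives the *Remez inequality*: if an affine $\beta$ satisfies $|\beta|\le u$ on a fraction $\theta$ of a convex body, then $|\beta|\le4du/\theta$ on all of it.

Fix $B\ge2$. Call $\ell$ *one-sided* on a set $D$ if $\ell\le B$ on $D$ or $\ell\ge-B$ on $D$. The first lemma is a multivariate inequality of the type studied in [BE00].

**Lemma 1.** *Let $g$ be a sigmoid network, $D$ a convex body and $x\in D$. Suppose that either*

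*(a) $D$ is symmetric about $x$ and every unit is one-sided on $D$, or*

*(b) every $\ell_j$ has oscillation at most $B$ on $D$.*

*Then $|g|\ge c|g(x)|$ on a fraction $c$ of $D$, where $c$ depends only on $B$, $d$ and the number of units. In dimension one the same holds for $g'$, which has boundedly many zeros or vanishes identically.*

*Proof.* Since $\varphi(u)=1-\varphi(-u)$, we may assume that $\ell_j\le B$ on $D$ for all $j$. Then $Q=\prod_j(1+e^{\ell_j})$ lies in $[1,C]$ on $D$. The function $P=gQ$, or $P=g'Q^2$, is a linear combination of a bounded number $N$ of exponentials $e^{w_i\cdot y}$. In dimension one, a nonzero such sum has fewer than $N$ real zeros.

In both cases, $D_i=\{y\in D:w_i\cdot(y-x)\ge-C\}$ contains at least half of $D$. Draw $y_i$ uniformly and independently from $D_i$, and put $z_i=(y_i-x)/N$. With $T_z$ denoting translation by $z$,
$$\prod_{i=1}^N\big(1-e^{-w_i\cdot z_i}T_{z_i}\big)P=0 .$$
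The coefficients are bounded, so some nonempty $S\subset\{1,\dots,N\}$ satisfies $|P(x+\sum_{i\in S}z_i)|\ge c|P(x)|$. Each of these $2^N-1$ random points lies in $D$ and has density at most $2N^d$ relative to the uniform law on $D$. A union bound finishes the proof. ∎

The next lemma localizes the hidden layer. Its treatment of unbounded frequencies is a version of the compactness of exponential sums [Sch70].

**Lemma 2.** *For the sigmoid and any $k$, there are $\varepsilon_0,B_0>0$ such that every $k$-unit network $f$ with $\operatorname{vol}\{|f-f_*|\ge\varepsilon_0\}\le\varepsilon_0$ has at least $k_*$ units with $\|\ell_j\|_\infty\le B_0$.*

*Proof.* Otherwise there is a sequence $f\to f_*$ almost everywhere along which fewer than $k_*$ of the $\ell_j$ converge, and the others diverge with $\ell_j/\|\ell_j\|_\infty$ convergent. Choose a segment $I\subset K$ on which:

- $f\to f_*$ almost everywhere;
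- none of the normalized limits vanishes;
- the $\ell_j^*$ are nonconstant and distinct up to sign.

Restrict everything to the line through $I$, writing $\ell_j(t)=w_jt+b_j$ and $\ell_S=\sum_{j\in S}\ell_j$. After sign changes, the divergent $\ell_j$ tend to $-\infty$ uniformly on $I$. Along a subsequence, the slope of each $\ell_S$ converges in $[-\infty,\infty]$.

Let $Q=\prod_j(1+e^{\ell_j})$, and let $Q_\infty$ be the limit of the product over the convergent units. Then $P=fQ\to f_*Q_\infty$ almost everywhere on $I$. By Lemma 1(a), $P$ stays bounded on compact subsets of the interior of $I$.

Split $P=P_0+P_1$ into its terms with bounded and unbounded frequencies. Fix a small $z>0$, and let $\mathcal A$ be the product of the operators $1-e^{-|w|z}T_{z\operatorname{sign}w}$ over the frequencies $w$ of $P_1$. Then $\mathcal AP_1=0$, and $\mathcal AP=P+o(1)$ on a smaller interval $I'$.

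The function $P_0$ solves a monic linear differential equation of bounded order with bounded constant coefficients. Its supremum on any compact subset of $\mathbb C$ is therefore at most $C\sup_{I'}|P_0|$. In particular, $\mathcal AP_0=P_0+o(\sup_{I'}|P_0|)$ on $I'$. It follows that $P_0$ is bounded on $I'$ and that $P_0-P\to0$ there. By Vitali's theorem, $P_0\to f_*Q_\infty$ locally uniformly on $\mathbb C$.

Call a unit *steep* if $|w_j|\to\infty$. Let $\tilde f$ and $\tilde Q$ be $f$ and $Q$ with the steep units removed. Expanding $fQ$ gives
$$P_0=\tilde Q\,(\tilde fG_0+G_1),\qquad G_0=\sum_Se^{\ell_S},\qquad G_1=\sum_S\Big(\sum_{j\in S}a_j\Big)e^{\ell_S},$$
where $S$ ranges over the sets of steep units, including $\varnothing$, for which $\ell_S$ has bounded slope. Locally uniformly, $G_0\to1$ and $\tilde Q\to Q_\infty$. Thus $\tilde f+G_1/G_0\to f_*$ locally uniformly away from the zeros of $Q_\infty$, and $G_1/G_0$ is eventually holomorphic on every disc.

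The unit $\varphi(\ell_j)$ has residue $1/w_j$ at each point of $\Pi(\ell_j)=\{t:\ell_j(t)\in i\pi(2\mathbb Z+1)\}$. Integrate around small circles. The residue function of $f_*$, namely $\sum_j(a_j^*/w_j^*)\mathbf 1_{\Pi(\ell_j^*)}$, is then a pointwise limit of linear combinations of the $\mathbf 1_{\Pi(\lim\ell_j)}$ over convergent units. It therefore lies in their span.

Distinct nonempty sets $\Pi(\ell)$ have linearly independent indicators: among those on a common vertical line, the one of largest absolute slope contains a point nearer to the real axis than the others do. So at least $k_*$ units converge, a contradiction. ∎

**Lemma 3.** *Let the affine function $\ell$ take both values $\pm h$ on $K$, where $h>0$. Let $A$ be its density at zero under $\operatorname{vol}$, and let $H=K\cap\{\ell>0\}$. There are affine coordinates $x=y+te$, with $t=\ell(x)$, in which the sections $\Sigma_t=\{y:y+te\in K\}$ satisfy*
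$$\Sigma_t\subset(1+|t|/h)\Sigma_0\ \text{ for all }t,\qquad \Sigma_t\supset(1-|t|/h)\Sigma_0\ \text{ for }|t|\le h.\tag{6}$$
*In particular, $\operatorname{vol}\{0<\pm\ell<u\}\asymp Au$ for $u\le h$. Moreover:*

*(i) If $H$ and $K\setminus H$ have volume at least $\delta$, one may take $h=2^{1-d}\delta/A$.*

*(ii) If a cap $H'$ has $\operatorname{vol}(H\triangle H')\le\eta Ah$ with $\eta\le c$, then $H\triangle H'\subset\{|\ell|\le C\eta h\}$.*

*(iii) Let $\gamma\le c_\theta$ and $I_y=y+[-\gamma h,\gamma h]e$. Suppose that a nonzero affine $\ell'=\alpha t+\beta(y)$ has a zero on $I_y$ for a fraction $\theta$ of $y\in\Sigma_0/2$. Then $\ell'/(\alpha\ell)\ge1/2$ on $K\cap\{|\ell|>C_\theta\gamma h\}$.*

*Proof.* Join two points of $K$ at which $\ell=\pm h$. Take $e$ along this segment, and put the origin where it meets $\{\ell=0\}$. Convex combinations with the two endpoints give (6).

For (i), let $h_0=\min\{\max_K\ell,-\min_K\ell\}$. By (6) with $h_0$, one side has volume at most $2^{d-1}Ah_0$. Hence $h_0\ge2^{1-d}\delta/A$.

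For (ii), suppose that $x\in H'$ has $\ell(x)\le-u$, where $u=C\eta h$. The set $H'\cap\{0<\ell<u\}$ has volume at least $cAu-\eta Ah$. Its midpoints with $x$ lie in $H'\setminus H$ and fill $2^{-d}$ times that volume, which is impossible for large $C$. The other side is symmetric.

For (iii), the Remez inequality gives $|\beta|\le C_\theta|\alpha|\gamma h$ on $\Sigma_0$, so $\alpha\ne0$. By (6), $|\beta|\le C_\theta|\alpha|\gamma(h+2|t|)$ on $\Sigma_t$. After adjusting the constants, this is at most $|\alpha t|/2$ in the stated range. ∎

For a unit $j$, put $H_j=K\cap\{\ell_j>0\}$. Its *transition volume* is $s_j=\operatorname{vol}\{|\ell_j|\le1\}$ for the sigmoid and $s_j=0$ for the ReLU. We compare caps up to complementation, using
$$\rho(H,H')=\min\{\operatorname{vol}(H\triangle H'),\,1-\operatorname{vol}(H\triangle H')\}.$$
Changing the sign of $\ell_j$ adds only a constant or, for the ReLU, an affine term. We allow such terms in $g$ and orient units as convenient. The last lemma says that isolated units cannot be cancelled by the others.

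**Lemma 4.** *Let $g$ be a network with $\rho(H_1,\varnothing)\ge\delta$. Let $\eta\le c$, and let $H'$ be a cap with $\operatorname{vol}(H_1\triangle H')\le\eta\delta$.*

*(a) For the sigmoid, suppose that $s_1\le\eta\delta$, and that $\rho(H_1,H_i)+s_i\ge\delta$ for every other unit that is not one-sided on $K$. Put $M=|a_1|$ and $r=a_1(\varphi(\ell_1)-\mathbf 1_{H'})$.*

*(b) For the ReLU, let $J=\{1\}$, or let $J=\{1,2\}$ with $\operatorname{vol}(H_1\triangle H_2)\le\eta\delta$. Suppose that $\rho(H_1,H_i)\ge\delta$ for all $i\notin J$. Put $p=\sum_{j\in J}a_j\ell_j$ and $r=\sum_{j\in J}a_j(\ell_j)_+-p\mathbf 1_{H'}$. Let $M$ be the supremum of $|p|$ on $2\Sigma_0+[-h,h]e$, in the coordinates of Lemma 3(i) for $\ell_1$.*

*In both cases,*
$$\operatorname{vol}\{|g|\ge cM\}\ge c\delta,\qquad\|r\|_\infty\le2M,\qquad\int r^2d\mu\le CM^2\eta\delta .$$

*Proof.* Use Lemma 3(i) for $\ell_1$, so that $Ah\asymp\delta$. Say that another unit (one outside $J$, in case (b)) *obstructs* $I_y$ if it is not one-sided there in case (a), or changes sign there in case (b).

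Let $\theta$ be a quarter of the reciprocal of the number of units. Choose a constant $\gamma\le1/2$ so small that the slab $\{|\ell_1|\le C_\theta\gamma h\}$, with $C_\theta\ge2$, has volume below $\delta/2$. Suppose that unit $i$ obstructs a fraction $\theta$ of the segments. By Lemma 3(iii), the slab contains $H_1\triangle H_i$, suitably oriented. In case (a) we have $|\alpha|\gamma h\ge1$, so the slab also contains $K\cap\{|\ell_i|\le1\}$. This contradicts the hypothesis. Hence at least three quarters of the segments $I_y$, $y\in\Sigma_0/2$, are unobstructed. For the volume bound, it suffices to show that $|g|\ge cM$ on a constant fraction of each of a constant fraction of the segments.

(a) Since $cA\min\{1,h\}\le s_1\le\eta\delta$, the half-length $R=\gamma h$ is at least $c/\eta$. On an unobstructed segment write $g=a_1\varphi(t)+u(t)$, and let $U=\sup_{|t|\le R/2}|u|$. By Lemma 1(a), $|u|\ge c_1U$ on a set of length $cR$. If $c_1U\ge2M$, we are done.

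Otherwise, Lemma 1 for $u'$ and the bound on its number of zeros give
$$R|u'(t)|\le C\int_{-R/2}^{R/2}|u'|\le CU\le CM\qquad(|t|\le R/4).$$
So $u$ varies by at most $M/10$ on some interval $[-c_2R,c_2R]$. Since $\varphi(1)-\varphi(-1)>0.4$, we get $|g|\ge M/10$ throughout one of $[1,c_2R]$ and $[-c_2R,-1]$.

The bounds on $r$ follow from $|\varphi(\ell_1)-\mathbf 1_{H_1}|\le e^{-|\ell_1|}$ and $\operatorname{vol}\{|\ell_1|\le t\}\le t^ds_1$ for $t\ge1$.

(b) By the Remez inequality, $\sup_{I_y}|p|\ge cM$ on three quarters of the segments. Take such a segment that is also unobstructed. By Lemma 3(ii), $g$ is affine on each side of the middle part $|t|\le C\eta h$, and the two affine functions differ by $p$. By the Remez inequality again, one of them exceeds $cM$ in absolute value on most of its side.

Finally,
$$r=p\,(\mathbf 1_{H_1}-\mathbf 1_{H'})+a_2\ell_2\,(\mathbf 1_{H_2}-\mathbf 1_{H_1}),$$
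where the second term is absent if $J=\{1\}$. Both terms are supported on subsets of $\{|t|\le C\eta h\}$ of volume at most $\eta\delta$, and the first is bounded by $M$. Write $\ell_2=\alpha t+\beta(y)$, where $\alpha>0$ by Lemma 3(ii). On $H_1\triangle H_2$, the signs of $t$ and $\ell_2$ are opposite. There $|a_2\ell_2|\le|a_2\beta(y)|=|p(y)|\le M$. ∎

## B Proof of Theorem 1

**Lower bound.** Almost surely, no hyperplane contains $d+1$ inputs. Fix $d$ disjoint balls in $K$, and select in each the input with the largest noise. With high probability these noises exceed $T-1$, where $T=\sqrt{2L}$. Let $\ell\ne0$ vanish at the selected inputs. As $\lambda\to\infty$, the functions
$$\varphi(\lambda\ell+1)-\varphi(\lambda\ell-1)\ \ \text{(sigmoid)},\qquad(\lambda\ell+1)_++(\lambda\ell-1)_+-2(\lambda\ell)_+\ \ \text{(ReLU)}$$
converge to positive multiples of $\mathbf 1\{\ell=0\}$. Adding a ridge of height $T$ lowers the RSS by at least $d(T^2-2T)$.

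For the second ReLU mechanism, take a true unit $a^*(\ell^*)_+$. Fix $d$ small disjoint balls in $K$ centered at affinely independent points of its hyperplane. In each ball, select the input with the largest noise among those with $|\ell^*|\le n^{-1/3}$. With high probability these noises exceed $T-1$, where now $T=\sqrt{4L/3}$.

There is an affine $\ell$ vanishing at these inputs with $\|\ell-\ell^*\|_\infty\le Cn^{-1/3}$. Replace the true unit by
$$T(\lambda\ell+1)_++T\Big(\lambda\ell-1+\frac{a^*(\ell^*-\ell)}T\Big)_++(a^*-2T\lambda)\ell_+ ,$$
which converges on $K$ to $a^*\ell^*\mathbf 1\{\ell>0\}+T\mathbf 1\{\ell=0\}$. Apart from the ridge, this changes the network by $O(n^{-1/3})$ at $O_P(n^{2/3})$ inputs. That change has norm $O_P(1)$, so by (4) it affects the RSS by $O_P(\sqrt L)$.

Using disjoint balls for different ridges, we obtain $\Lambda_n\ge2\kappa L-O_P(\sqrt L)$. Also $\Lambda_n\ge0$.

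**Upper bound.** We show that every normalized $g\in\mathcal G_n$ is within $CL^{-1/2}$ of a function that admits one of $n^\kappa L^C$ envelopes of norm at most $L^C$.

*Step 1: cells.* Cut $K$ by boundedly many hyperplanes. If $x$ lies in the cell $W$, let $\mathcal M_x=(W-x)\cap(x-W)$ and $v(x)=\operatorname{vol}(x+\mathcal M_x)$. Triangulate the cells into boundedly many simplices. Within a simplex, $v(x)$ is at least a constant times its volume times the product of the $d$ smallest barycentric coordinates of $x$. Integration gives
$$\operatorname{vol}\{v\le t\}\le CtL^{d-1}\quad(t\ge1/n),\qquad\int\min\{n,1/v\}\,d\operatorname{vol}\le CL^d.\tag{7}$$

Apply this to the two cells of a cap $H_0$. If $x\in H\triangle H_0$, then $H\triangle H_0$ contains half of $x+\mathcal M_x$. So the caps within distance $t\ge1/n$ of $H_0$, suitably oriented, differ from it only on a fixed set of volume at most $CtL^{d-1}$. By the VC covering bound on that set, they have a $t/(8L^2)$-net of size $L^C$. We call it a *local net*.

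*Step 2: scales.* Fix $g=f-f_*\in\mathcal G_n$. We define active units, anchors and a group size $q$.

- For the sigmoid, take $B\ge\max\{2,B_0,\max_j\|\ell^*_j\|_\infty\}$. A unit of $f$ is *active* if it is not one-sided on $K$. By (1) and Lemma 2, at most $m$ units are active. The only *anchor* is $\varnothing$, and $q=2$.
- For the ReLU, all $k$ units of $f$ are active. The anchors are $\varnothing$ and the $k_*$ true caps, and $q=3$.

Anchors have transition volume zero. On active units and anchors, use the pseudometric $\Delta(i,j)=\rho(H_i,H_j)+s_i+s_j$ for $i\ne j$. Let $\delta_j$ be the least radius, not smaller than $L^4/n$, for which the closed $\Delta$-ball around $j$ contains an anchor or $q$ active units, counting $j$ itself.

For the ReLU, suppose that no unit of $f$ is within $\delta\in[L^3/n,c]$ of some true cap. Lemma 4(b) applies to that true unit with $M\ge c\delta$, and (1) gives
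$$\|g\|^2\ge cn\delta^3.\tag{8}$$
Hence each true cap has a unit of $f$ within $C(L/n)^{1/3}$. *Designate* one such unit for each true cap. For large $n$ these units are distinct.

*Step 3: coding.* We choose caps $H'_j$ with $\rho(H_j,H'_j)\le\delta_j/L^2$, treating the active units in increasing order of $\delta_j$. Recording the order, the dyadic scales of the $\delta_j$ and the cases below takes $L^C$ choices.

If an anchor or an earlier unit is within $3\delta_j$ of $j$, then $H_j$ is within $4\delta_j$ of a known cap, and we choose $H_j'$ from a local net. Otherwise call $j$ a *leader*. Hyperplanes meeting $K$ form a compact $d$-parameter family on which $\rho$ is Lipschitz, so $Cn^d$ choices suffice for a leader.

The $\delta_j$-balls of the leaders are disjoint and contain no anchor, so each contains $q$ active units. For the sigmoid there are therefore at most $\lfloor m/2\rfloor$ leaders.

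For the ReLU, suppose that the ball of leader $j$ contains the unit designated for a true cap $H^*$. Then
$$3\delta_j<\rho(H_j,H^*)\le\delta_j+C(L/n)^{1/3}.$$
So $\delta_j$ and $\rho(H_j,H^*)$ are $O((L/n)^{1/3})$, and the ball contains no other designated unit. The true hyperplane meets the interior of $K$, so Lemma 3(ii) confines the normalized coefficients of $\ell_j$ to a ball of radius $C(L/n)^{1/3}$. For this leader, $n^{2d/3}L^C$ choices suffice. If there are $j_0$ such leaders and $i_0$ others, then $3i_0+2j_0\le m$ and $j_0\le k_*$.

In both cases, the *code* $(H'_j)_j$ belongs to a deterministic family of size at most $n^\kappa L^C$.

*Step 4: rounding.* Consider the active units with $\delta_j>L^4/n$. The open $\delta_j$-ball of such a unit contains no anchor and at most $q-1$ active units.

For the sigmoid, if $s_j\le\delta_j/L$, replace $\varphi(\ell_j)$ by $\mathbf 1_{H_j'}$. Lemma 4(a) applies with $\delta=\delta_j/2$ and $\eta=2/L$.

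For the ReLU, if another unit $i$ is within $\delta_j/L$ of $j$, replace the two units by $(a_i\ell_i+a_j\ell_j)\mathbf 1_{H'_j}$. Lemma 4(b) applies with $\delta=\delta_j$ and $\eta=1/L$. These unordered pairs are disjoint, since two overlapping pairs would put three units in one of the open balls. Each is replaced once. For every remaining unit with $\delta_j>L^4/n$, replace $(\ell_j)_+$ by $\ell_j\mathbf 1_{H'_j}$. Here the lemma applies with $\delta=\delta_j/L$ and $\eta=1/L$.

Every application is to the original $g$ and has $n\delta\ge L^3$. By (1) and (2), $\|g\|^2\ge cM^2n\delta$ and $\|r\|^2\le CM^2n\delta/L$. The resulting function $\tilde g\in\mathcal V$ thus satisfies
$$\|g-\tilde g\|\le CL^{-1/2}\|g\|.\tag{9}$$

*Step 5: envelopes.* Form the cells of the code, and take $x$ with $v(x)\ge L^3/n$. We claim that on $D=x+\mathcal M_x/2$, the function $\tilde g$ is a sigmoid network with one-sided units or, in the ReLU case, is affine. The indicators $\mathbf 1_{H'_j}$ are constant on $D$. For the ReLU, we include the true hyperplanes among those defining the cells, so the true units are affine on $D$. For the sigmoid, the true and inactive units are one-sided on $K$. Two kinds of unrounded active units remain.

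- Suppose $\delta_j=L^4/n$. If $H_j\triangle H'_j$ contained a point $z\in D$, it would contain half of $z+\mathcal M_x/2$. Its volume would then exceed $L^2/n$, which is impossible. So $\ell_j$ does not change sign on $D$.
- Suppose $j$ is a sigmoid unit with $s_j>\delta_j/L$. Lemma 3 applies with $h=2$ and $A\asymp s_j$, and part (ii) gives $H_j\triangle H'_j\subset\{|\ell_j|\le C/L\}$. So $\ell_j$ is one-sided on every cell.

This proves the claim. Lemma 1(a), whose conclusion is trivial for affine functions, and (1) now give $\tilde g(x)^2\le C\|\tilde g\|^2/(nv(x))$. At the other inputs, use $|\tilde g(X_i)|\le\|\tilde g\|$. Hence $\tilde g/\|g\|$ has the envelope
$$E_i^2=4\min\Big\{1,\frac{L^3}{n\,v(X_i)}\Big\},$$
which depends on $g$ only through its code. By (7), Bernstein's inequality and a union bound, $\sum_iE_i^2\le L^C$ for all codes with high probability.

Apply (3) to the functions $\tilde g/\|g\|$, whose norms are at most $1+CL^{-1/2}$. By (4) and (9), the remainders contribute $O(1)$. Therefore
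$$S_n\le\sqrt{2\kappa L}+O_P\big(\sqrt{\log L}\big).$$
The lower bound and (5) complete the proof. ∎

## C Proof of Theorem 2

Put $b=\log R_n$. Every cap of volume $v$ lies in $\{\operatorname{depth}\le v\}$, so $cL\le R_n\le n$. Write each cap as $\Gamma=K\cap\{\tau\le1\}$, with $\tau$ affine and $\min_K\tau=0$. By homothety, $\operatorname{vol}\{\tau\le\lambda\}\le\lambda^d\operatorname{vol}\Gamma$ for $\lambda\ge1$.

**Lower bound.** Fix a small $\varepsilon>0$. Greedily select caps of volume at least $b^2/n$ such that any two satisfy
$$\operatorname{vol}(\Gamma\cap\Gamma')\le\varepsilon\sqrt{\operatorname{vol}\Gamma\operatorname{vol}\Gamma'}.$$
Stop when their number $N$ reaches $\lceil R_n\rceil$ or the family is maximal.

Suppose it is maximal. Each $x$ lies in a cap $\Gamma_x$ of volume $\max\{\operatorname{depth}(x),b^2/n\}$, and $\Gamma_x$ violates the inequality with some selected $\Gamma$. Then $\operatorname{vol}\Gamma_x\ge\varepsilon^2\operatorname{vol}\Gamma$, and $\Gamma$ covers a fraction $\varepsilon^2$ of $\Gamma_x$. By the Remez inequality, the function $\tau$ of $\Gamma$ has $\tau(x)\le C\varepsilon^{-2}$. Hence
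$$\frac{R_n}{b^2}\le\int\frac{d\operatorname{vol}(x)}{\operatorname{vol}\Gamma_x}\le\sum_\Gamma\frac{\operatorname{vol}\{\tau\le C\varepsilon^{-2}\}}{\varepsilon^2\operatorname{vol}\Gamma}\le C_\varepsilon N.$$
In either case, $\log N\sim b$.

By Bernstein's inequality and a union bound, with high probability each selected cap contains at least $cn\operatorname{vol}\Gamma$ inputs, and each intersection contains at most $C(n\operatorname{vol}(\Gamma\cap\Gamma')+b)$. Given the inputs, the standard Gaussians $\langle\xi,\mathbf 1_\Gamma\rangle/\|\mathbf 1_\Gamma\|$ therefore have correlations at most $C(\varepsilon+1/b)$. By Slepian's inequality, the square of their maximum is at least $(2-C\varepsilon-o_P(1))b$. On the inputs, each $\mathbf 1_\Gamma$ is almost surely a limit of sigmoid units, so $\Lambda_n$ is at least this square. Let $\varepsilon\to0$.

**Upper bound.** By Lemma 2, each $g\in\mathcal G_n$ can be written $g=u+a\varphi(\ell)$, where the affine functions in $u$ are uniformly bounded on $K$ and $\operatorname{vol}\{\ell>0\}\le1/2$. Lemma 1(b) and (1) give
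$$\|u\|_\infty\le C\|u\|/\sqrt n.\tag{10}$$
Define
$$t_0=\min\{0,\max_i\ell(X_i)\},\qquad\Gamma=K\cap\{\ell\ge t_0-1\},\qquad\psi=\varphi(\ell)/\varphi(t_0).$$
Then $\|\psi\|\ge1$, $\psi\le2$ at the inputs, $\psi\ge1/e$ on $\Gamma$, and $\psi\le2e^{\ell-t_0}$ everywhere. Let $v_0$ be a small dyadic constant, chosen in Case 2.

*Case 1: $\operatorname{vol}\Gamma>v_0$.* We claim that $\|g\|_\infty\le C\|g\|/\sqrt n$. If the oscillation of $\ell$ is at most a large constant $B_1$, this follows from Lemma 1(b) and (1).

Otherwise the density of $\ell$ is at most $d/B_1$. For $B_1$ large, $\{\ell>t_0\}$ has volume at least $v_0/2$, so it contains an input, which forces $t_0=0$. The transition volume of $\ell$ is at most $2d/B_1$. Lemma 4(a) with $\delta=v_0/2$, together with (1), gives $|a|\le C\|g\|/\sqrt n$. The claim then follows from (10). So one envelope of bounded norm covers this case.

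*Case 2: $\operatorname{vol}\Gamma\le v_0$.* We use the economic cap covering theorem [BL88, Bár89]. For $v\le c_d$, there are at most $C\operatorname{vol}\{\operatorname{depth}\le v\}/v$ caps, each of volume at most $Cv$, such that every cap of volume at most $v$ is contained in one of them. Over all dyadic $v\in[1/n,v_0]$, this gives at most $CR_n$ covering caps.

Let $v$ be the least dyadic number that is at least $\max\{\operatorname{vol}\Gamma,1/n\}$, and let $K\cap\{\tau\le1\}$ be a covering cap of level $v$ containing $\Gamma$. Suppose that $x\in K$ has $\ell(x)=t_0-\lambda$ with $\lambda\ge1$, and let $z$ maximize $\ell$ on $K$. Then $z+(x-z)/\lambda\in\Gamma$, which implies $\tau(x)\le\lambda$. Thus $\psi\le Ce^{-\tau}$ at all inputs. Also $\int e^{-\tau}d\mu\le Cv$.

With high probability, every covering cap has the following two properties.

- $\sum_ie^{-\tau(X_i)}\le C(nv+b)$, by Bernstein's inequality.
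- If $nv\ge b^2$, every cap of volume at least $v/2$ inside it contains at least $cnv$ inputs. This follows from the VC inequality within the covering cap, and fails with probability at most $Ce^{-cb^2}$ for each covering cap.

So $\|\psi\|^2\ge cnv$ when $nv\ge b^2$, and $\|\psi\|^2\ge c(nv+b)/b^2$ always. By (10),
$$\frac{|\sum_iu(X_i)\psi(X_i)|}{\|u\|\,\|\psi\|}\le\frac{C(nv+b)}{\sqrt n\,\|\psi\|}\le C\sqrt{v_0}+o(1).$$
Choose $v_0$ to make this at most $1/2$. Then $\|u\|$ and $\|a\varphi(\ell)\|$ are at most $2\|g\|$. Hence $g/\|g\|$ has the envelope
$$E_i=C\Big(n^{-1/2}+\frac{b\,e^{-\tau(X_i)}}{\sqrt{nv+b}}\Big),$$
whose norm is $O(b)$.

By (3), $S_n\le\sqrt{2b}+O_P(\sqrt{\log b})$. With the lower bound and (5), this proves the first assertion.

**Out-of-sample error.** Let $K$ be a polytope, so that $b\sim d\log L$, and let $g=\hat f-f_*$. Only $O(L^{d-1}\log L)$ covering caps have $v\le L^3/n$. By (3), the normalized functions assigned to them have inner product with $\xi$ at most $\sqrt{(2d-2+o_P(1))\log L}$. Since $\langle\xi,g/\|g\|\rangle\ge\sqrt{\Lambda_n-1}$, with high probability $g$ is in Case 1 or has $v>L^3/n$.

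In the latter case $\|\psi\|_\infty\le C$. This is clear if $t_0=0$. If $t_0<0$, then $\{\ell>t_0\}$ contains no input. Were $\max_K\ell\ge t_0+1$, that set would have volume at least $2^{-d}\operatorname{vol}\Gamma$, contradicting (1). So $\ell\le t_0+1$ on $K$, which gives the bound.

In both cases $\|g\|_\infty^2\le C\|g\|^2/L^3$. Inequality (2) with $\varepsilon=1/L$ gives $n\int g^2d\mu=(1+o(1))\|g\|^2$. ∎

## D Proof of Corollary 1

If $k<k_*$, every $f\in\mathcal F_k$ has $\|f-f_*\|^2\ge cn$ with high probability. For the sigmoid this follows from Lemma 2 and (1). For the ReLU, some true cap has no unit of $f$ within a constant distance, and (8) applies. By (4), $\mathrm{RSS}(f)\ge\mathrm{RSS}(f_*)+cn$, so $\hat k\ge k_*$.

By Theorem 1, passing from $k_*$ to $k_*+m$ units lowers the infimum of the RSS by $(2\kappa+o_P(1))L$. We have $2\kappa\le\lambda_cm$ for every $m$, with equality at $m=2$ for the sigmoid and at $m=3$ for the ReLU. Comparing with the increase $\lambda mL$ in the penalty proves both claims. ∎
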